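# The Price of Convexity for Unbiased Reward Priors in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close a *log-concave* reward prior can come to making all policies equally likely to be optimal. Lazzati and Metelli showed that the uniform prior on the hypercube, the usual default in Bayesian Inverse Reinforcement Learning (IRL), is *biased* in this sense. They removed the bias with a uniform prior on a union of exponentially many parallelepipeds. We show that no convex set can replace this union, and neither can any Gaussian, Laplace or other log-concave prior, even one designed with full knowledge of the environment. Let the bias be the ratio between the probabilities of the most and least likely optimal policies. With $S$ states, $A\ge S$ actions and effective horizon $H$, the smallest bias that log-concave priors can guarantee is $\Theta(H^{\lfloor (S-1)/2\rfloor})$, while the hypercube has worst-case bias $\Theta(H^{S-1})$. The hidden constants depend only on $S$ and $A$. The optimal exponent is attained by a rescaled box. In grid worlds with long horizons, every log-concave prior has bias $H^{\Omega(S)}$, and so does every mixture of subexponentially many of them. Finally, we construct a convex prior that is exactly unbiased in all acyclic environments.

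## 1 Introduction

Inverse Reinforcement Learning (IRL) [11] explains the behavior of an expert by a reward function, which can then be optimized in a different environment. Demonstrations determine this reward only up to a *feasible set* [9], and different members of that set transfer differently. A standard remedy is to place a prior on rewards and plan with the posterior mean [15, 1].

Without domain knowledge, the prior should not favor any behavior in advance. Lazzati and Metelli [6] made this requirement precise: a prior is *unbiased* if every deterministic policy has the same probability of being optimal. They found a two-state environment in which the uniform prior on the hypercube is biased. They then built, for every environment, a set whose uniform prior is unbiased, and they computed the resulting reward centroids in closed form.

Their set is designed to resemble the hypercube, but it is assembled from one piece per policy and need not be convex. This matters because the common priors are *log-concave*: uniform, Gaussian and Laplace priors [15], and Gaussian processes with a fixed kernel [7]. A log-concave prior stays log-concave when restricted to the feasible sets of optimal experts in any number of environments, so general-purpose samplers [8] apply when no closed form is available. Since the prior may depend on the dynamics, one might hope to obtain unbiasedness from a well-chosen convex set or covariance matrix.

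In this paper, we show that this is impossible, and we determine how much bias must remain. In the worst case, optimizing over all log-concave priors halves the exponent of the hypercube's bias, and does no more.

**Contributions.** Let $S$ and $A$ be the numbers of states and actions, and $H$ the effective horizon.

- We show that the worst-case bias of the hypercube is $\Theta(H^{S-1})$ when $A\ge S$ (Section 3).
- We prove lower bounds for *all* log-concave priors. The exponent of $H$ is at least $\lfloor S/3\rfloor$ in grid worlds, and at least $\lfloor (S-1)/2\rfloor$ when the agent can move freely between states (Section 4).
- We match the second bound in every environment with a rescaled box. We also give a polytope with bias at most $H^{S/2}$ for any number of actions, which is unbiased in acyclic environments (Section 5).

Appendix A discusses further related work, and Appendices B–E contain all proofs.

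## 2 Preliminaries

**Notation.** A *convex body* is a compact convex set with non-empty interior. It is *symmetric* if $K=-K$. We write $\operatorname{vol}$ for Lebesgue measure. A function $w\ge0$ is *log-concave* if $\log w$, with values in $[-\infty,\infty)$, is concave. Uniform densities on convex bodies are log-concave.

**Markov Decision Processes (MDPs).** An MDP without reward, or *environment*, is a tuple $\mathcal M=(\mathcal S,\mathcal A,p,\gamma)$ with $S\ge2$ states, $A\ge2$ actions, transition model $p$ and discount factor $\gamma\in(0,1)$ [14]. The initial state plays no role here. We set
$$H:=\frac1{1-\gamma},\qquad \delta:=\frac{1-\gamma}{1+\gamma}\le\frac1H .$$
For a reward $r\in\mathbb R^{SA}$, we denote by $V^\pi_r$ and $V^*_r$ the value function of a policy $\pi$ and the optimal value function. We write $(pV)(s,a):=\sum_{s'}p(s'|s,a)V(s')$.

**Sets of rewards.** A deterministic policy $\pi$ is optimal in every state exactly when $r$ lies in the convex cone
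$$\mathcal R_\pi:=\{r:\ V^\pi_r(s)\ge r(s,a)+\gamma(pV^\pi_r)(s,a)\ \text{ for all }s,a\}.\tag{1}$$
This is the feasible set of an optimal expert whose action is known in every state. The $A^S$ cones cover $\mathbb R^{SA}$ and overlap only in null sets.

**Priors and bias.** A *prior* is a probability density $w$ on $\mathbb R^{SA}$. We define
$$w_\pi:=\int_{\mathcal R_\pi}w(r)\,dr,\qquad \operatorname{bias}_{\mathcal M}(w):=\frac{\max_\pi w_\pi}{\min_\pi w_\pi}\in[1,\infty],$$
where $\pi$ ranges over deterministic policies. A prior is unbiased in the sense of [6] when its bias is $1$. Since the $w_\pi$ sum to one,
$$\frac{A^{-S}}{\min_\pi w_\pi}\le\operatorname{bias}_{\mathcal M}(w)\le\frac1{\min_\pi w_\pi}.\tag{2}$$

## 3 Problem Setting and Existing Priors

We first define the quantity of interest (Section 3.1) and then place the two priors of [6] on its scale (Section 3.2).

### 3.1 Problem Setting

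The designer sees the environment and then chooses any log-concave prior. The smallest bias that can be guaranteed is
$$B(S,A,\gamma):=\sup_{p}\ \inf_{w\text{ log-concave}}\operatorname{bias}_{\mathcal M}(w).$$
We do not require $w$ to be centered, symmetric, bounded in support, or well conditioned.

By (2), this amounts to asking how large $\min_\pi w_\pi$ can be. That number has a direct meaning for imitation. Suppose a Bayesian learner predicts the expert's action in each state in turn, and observes the action after predicting it. Its total logarithmic loss against an expert $\pi_E$ is $\log(1/w_{\pi_E})$. Under an unbiased prior this equals $S\log A$ for every expert and every horizon.

Our lower bounds use two simple structures. Write $s\to t$ if some action leads from $s$ to $t$ with probability one.

- A **corridor** consists of three distinct states $1,2,3$ with $1\leftrightarrow2$, $2\leftrightarrow3$, and $s\to s$ for $s=1,2,3$.
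- A **clique** is a set of states with $s\to t$ for all its members $s,t$, including $s=t$.

The rest of the environment is arbitrary.

### 3.2 Existing Priors

**The hypercube [15].** Let $\overline w$ be uniform on $[-1,1]^{SA}$. The example of [6, Appendix C.2] has a policy whose probability tends to $1/6$ rather than $1/4$ as $\gamma\to1$. The worst case is much more severe.

**Proposition 3.1.** *In every environment, $\operatorname{bias}_{\mathcal M}(\overline w)\le4^{SA}H^{S-1}$. If $\mathcal S$ is a clique, then $\operatorname{bias}_{\mathcal M}(\overline w)\ge A^{-S}(H/2)^{S-1}$.*

**The unbiased prior of [6].** Each cone $\mathcal R_\pi$ is linearly parametrized by optimal values and advantages [9]. The construction of [6, Section 4.1] takes a box in these coordinates, with a size that cancels the Jacobian of the parametrization. The uniform prior on the union of these $A^S$ parallelepipeds has bias $1$. That work does not address whether a convex set can do the same.

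## 4 Lower Bounds for Log-Concave Priors

We begin with a three-state obstruction (Section 4.1) and then obtain the sharp exponent (Section 4.2).

### 4.1 Corridors and Grid Worlds

**Theorem 4.1 (Corridors).** *Suppose $\mathcal M$ contains $m$ disjoint corridors. Then every log-concave prior satisfies*
$$\min_\pi w_\pi\le(56\,\delta)^m .$$
*If $56\delta\le1$, every mixture of fewer than $e^{m/(8A^3)}$ log-concave priors satisfies $\min_\pi w_\pi\le(56\delta)^{m/(2A^3)}$.*

Consider three cells in a row, with actions left, right and stay. If $\gamma\ge0.999$, then $56\delta<1/27$, so no log-concave prior is unbiased.

Next consider a rectangular grid world with four moves and a stay action, as in the simulations of [6]. A path through all the cells can be cut into $\lfloor S/3\rfloor$ corridors. Hence every log-concave prior has bias at least $5^{-S}(H/56)^{\lfloor S/3\rfloor}$. For large $H$, an unbiased Gaussian mixture needs exponentially many components.

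The mechanism is as follows. Take a policy that either stays in a state or moves back and forth along an edge. If two of its cycles are adjacent, the agent can switch between them for a one-time cost. The policy is then optimal only if the rewards per step of the two cycles agree up to an $O(1/H)$ fraction of that cost. This confines the reward to a thin slab. A convex set can be flattened to fit inside one such slab. In a corridor, however, the normals of the slabs span all the relevant coordinates, including the switching costs. A convex set therefore cannot fit inside all of them.

### 4.2 Cliques

A corridor spends three states on each factor of $H$. In a clique, two states suffice. This is our main result.

**Theorem 4.2 (Cliques).** *For every $k\ge1$ there is a constant $C_k$ with the following property. If $\mathcal M$ contains $m$ disjoint cliques of size $2k+1$, then every log-concave prior satisfies*
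$$\min_\pi w_\pi\le(C_k/H)^{km}.$$

In particular, if $\mathcal S$ is a clique, every log-concave prior has logarithmic loss at least $\lfloor(S-1)/2\rfloor\log H-O_S(1)$ against some expert.

The unlikely policy is chosen according to the prior. We build it two states at a time. At each step the two states either both stay in place or form a 2-cycle, and we pick an option that cuts the current convex body in a direction where it is wide. The difficulty is that the position of each slab depends on the values of states whose actions are chosen later. We control this dependence by carrying one extra direction through the induction (Lemma D.4).

## 5 Matching Convex Priors

We now give a box that attains the optimal exponent (Section 5.1) and a polytope with better constants (Section 5.2). Section 5.3 combines them with the lower bounds.

Both priors rescale the rewards so as to cancel self-loops. Define
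$$q(s,a):=1-\gamma p(s|s,a),\qquad Q(s'|s,a):=\frac{\gamma\,p(s'|s,a)\,\mathbb 1\{s'\ne s\}}{q(s,a)}.\tag{3}$$
Let $Q_\pi$ and $\overline Q$ be the $S\times S$ matrices with rows $Q(\cdot|s,\pi(s))$ and $\frac1A\sum_aQ(\cdot|s,a)$, respectively.

### 5.1 A Rescaled Box

**Theorem 5.1 (Box).** *In every environment, the uniform prior on $\{r:|r(s,a)|\le q(s,a)\text{ for all }s,a\}$ has bias at most $4^{SA}(1-\gamma^2)^{-\lfloor(S-1)/2\rfloor}$.*

After this rescaling, only cycles of length at least two contribute factors of $H$, and a policy has at most $S/2$ of them. Theorem 4.2 shows that no correlation between reward coordinates can improve the resulting worst-case exponent.

### 5.2 A Polytope with Closed-Form Centroids

Let $\pi_0$ be the stochastic policy with $\pi_0(a|s)\propto1/q(s,a)$. Consider the rewards for which $\pi_0$ is nearly optimal and has bounded value:
$$\mathscr P:=\Big\{r:\ \sum_s\big(V^*_r(s)-V^{\pi_0}_r(s)\big)\le1,\quad\|V^{\pi_0}_r\|_\infty\le1\Big\}.$$
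Set $\nu^\top:=\mathbf 1^\top(I-\overline Q)^{-1}$.

**Theorem 5.2 (Polytope).** *The set $\mathscr P$ is a convex polytope, and its uniform prior satisfies $w_\pi\propto\det(I-Q_\pi)$. Moreover:*

1. *Its bias is at most $(1-\gamma^2)^{-\lfloor S/2\rfloor}$.*
2. *It is unbiased if the transition graph has no directed cycles other than self-loops.*
3. *The centroid of $\mathscr P\cap\mathcal R_\pi$ is a positive multiple of the advantage function of $\pi_0$ under the reward $-\mathbb 1\{a\ne\pi(s)\}\,q(s,a)/\nu(s)$.*

The second item covers episodic problems in which the time step is part of the state and episodes end in an absorbing state. The conflict between convexity and unbiasedness therefore requires cycles.

### 5.3 The Optimal Bias

**Corollary 5.3.** *For fixed $A\ge S\ge3$, with constants independent of $\gamma$,*
$$B(S,A,\gamma)=\Theta\big(H^{\lfloor(S-1)/2\rfloor}\big).$$
*Furthermore, for every $\epsilon>0$ there are $A,S_0,H_0$ such that*
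$$H^{(1/2-\epsilon)S}\le B(S,A,\gamma)\le H^{S/2}\qquad\text{for all }S\ge S_0\text{ and }H\ge H_0.$$

The second statement shows that the coefficient $1/2$ does not rely on the horizon or the number of actions growing with $S$.

## 6 Conclusion

The unbiased prior of [6] cannot in general be replaced by a log-concave one. For fixed $A\ge S\ge3$, the worst-case biases compare as follows.

| Prior | Log-concave | Worst-case bias |
|---|---|---|
| Hypercube | yes | $\Theta(H^{S-1})$ |
| Best log-concave prior for the environment | yes | $\Theta(H^{\lfloor(S-1)/2\rfloor})$ |
| Prior of [6] | not in general | $1$ |

**Limitations and future directions.** Our constants are large, so the lower bounds are informative only for long horizons. For $3\le A<S$, we show that the exponent lies between $\lfloor S/3\rfloor$ and $\lfloor(S-1)/2\rfloor$, but we do not determine it in general. The results concern the probabilities of policies, and do not bound the suboptimality of planning with a centroid. They are also specific to optimal experts. For the maximum causal entropy and Boltzmann experts of [6], the feasible sets under full coverage are parallel affine subspaces, and a convex cylinder cuts equal volumes from all those it meets.

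## A Additional Related Work

Turner et al. [17] study the probability that a behavior is optimal under a random state-only reward. They use symmetries of the environment to compare such probabilities for most permutations of a given reward distribution. Our lower bounds are quantitative and hold for each log-concave prior, including one tailored to the environment.

Symmetry does give equal probabilities when the *dynamics* are random. This appears in [6, Appendix C.4] for the hypercube and in [4] for a fixed reward. We keep the dynamics fixed.

Several of our ingredients are known. Computing volumes in value–advantage coordinates, with a determinant as the Jacobian, follows [6, 9]. The rescaling (3) is the Jacobi splitting of dynamic programming [14]. The first constraint defining $\mathscr P$ is of the type used for suboptimal experts in [12]. The passage from log-concave densities to convex bodies is due to Ball [2]. The greedy choice in Lemma D.4 resembles complete pivoting in Gaussian elimination. We know of no earlier lower bound on policy bias that covers all log-concave priors.

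## B Tools from Convex Geometry

We use three published facts.

**(F1)** [13] The image of a log-concave density under a surjective linear map is a log-concave density. So is the convolution of two log-concave densities.

**(F2)** ([2] for even densities; [5] and [3, Section 2.5] in general.) If $\phi$ is an everywhere positive log-concave probability density on $\mathbb R^N$, then
$$K_\phi:=\Big\{x:\ N\int_0^\infty\phi(\rho x)\rho^{N-1}d\rho\ge1\Big\}$$
is a convex body containing the origin. Integration in polar coordinates gives $\operatorname{vol}(K_\phi\cap D)=\int_D\phi$ for every closed cone $D$ with apex at the origin.

**(F3)** [16] Every convex body $K\subset\mathbb R^N$ satisfies $\operatorname{vol}(K-K)\le\binom{2N}{N}\operatorname{vol}(K)\le4^N\operatorname{vol}(K)$.

We also need a standard estimate for slabs.

**Lemma B.1.** *Let $K\subset\mathbb R^N$ be a convex body containing $0$, let $f\ne0$ be linear, and let $b\ge0$. Then*
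$$\operatorname{vol}(K\cap\{|f|\le b\})\le\frac{2Nb}{\max_K|f|}\operatorname{vol}(K).$$

*Proof.* By scaling, assume that $f$ has unit Euclidean norm. Let $\alpha$ be the largest $(N-1)$-dimensional volume of a section $K\cap\{f=c\}$. The left side is at most $2b\alpha$. The body $K$ contains the two cones over a largest section whose apexes maximize and minimize $f$. Since $0\in K$, this gives
$$\operatorname{vol}(K)\ge\frac{\alpha}{N}\big(\max_Kf-\min_Kf\big)\ge\frac\alpha N\max_K|f|.\qquad\square$$

## C Additional Results and Proofs for Section 3

We treat the hypercube and the rescaled box together. In this appendix, $(q,Q)$ is either the pair in (3) or the pair $(1,\gamma p)$. In both cases,
$$\frac{V(s)-\gamma(pV)(s,a)}{q(s,a)}=V(s)-(QV)(s,a)\qquad\text{for all }V\in\mathbb R^S.\tag{4}$$
The entries of $Q$ are non-negative. Its row $(s,a)$ sums to $1-\kappa(s,a)\le\gamma$, where $\kappa:=(1-\gamma)/q$.

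**Lemma C.1.** *Let $Z$ be a non-negative $n\times n$ matrix with row sums at most $\beta\le1$.*

*(a) We have $(1-\beta)^n\le\det(I-Z)\le1$. If $Z$ has zero diagonal, then $\det(I-Z)\ge(1-\beta^2)^{\lfloor n/2\rfloor}$.*

*(b) If row $s$ sums to $1-\kappa$, and $Z^{-s}$ is $Z$ without row and column $s$, then $\det(I-Z)\ge\kappa\det(I-Z^{-s})$.*

*Proof.* (a) The determinant is affine in each row of $Z$. Row $s$ ranges over the simplex whose vertices are $0$ and $\beta$ times the unit vectors, with the $s$-th unit vector excluded in the zero-diagonal case. The extremes are therefore attained when every row is a vertex. Then $Z$ is $\beta$ times the matrix of a partial map, and $\det(I-Z)=\prod_C(1-\beta^{|C|})$, where $C$ ranges over the cycles of that map. There are at most $n$ cycles. With zero diagonal there are at most $\lfloor n/2\rfloor$, each of length at least two.

(b) Row $s$ is a convex combination of the zero vector, with weight $\kappa$, and unit vectors. The zero row gives the determinant $\det(I-Z^{-s})$. Each unit vector gives a non-negative determinant, by (a) with $\beta=1$. $\square$

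**Lemma C.2.** *Let $w$ be uniform on $\{r:|r|\le q\}$. For every deterministic $\pi$ there is a state $s^*$ with $w_\pi\ge4^{-SA}\det(I-Q_\pi^{-s^*})$.*

*Proof.* The vector $\tilde r:=r/q$ is uniform on $[-1,1]^{SA}$. Write $\tilde r_\pi(s):=\tilde r(s,\pi(s))$. By (1) and (4), $\pi$ is optimal exactly when $V:=(I-Q_\pi)^{-1}\tilde r_\pi$ satisfies
$$\tilde r(s,a)\le V(s)-(QV)(s,a)\qquad\text{for all }s\text{ and all }a\ne\pi(s).$$
Let $s^*$ maximize $\kappa(s,\pi(s))$, and call the maximum $\kappa^*$. The set
$$\mathcal V:=\Big\{c\mathbf 1+U:\ 0\le c\le\tfrac1{2\kappa^*},\ U(s^*)=0,\ \|U\|_\infty\le\tfrac14\Big\}$$
has volume $2^{-S}/\kappa^*$. For $V\in\mathcal V$,
$$V(s)-(QV)(s,a)=c\,\kappa(s,a)+U(s)-(QU)(s,a)\ge-\tfrac12,$$
and this quantity is at most $1$ when $a=\pi(s)$. Thus $(I-Q_\pi)\mathcal V\subseteq[-1,1]^S$. Moreover, $\pi$ is optimal whenever $\tilde r_\pi\in(I-Q_\pi)\mathcal V$ and all other coordinates of $\tilde r$ are at most $-1/2$. By independence,
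$$w_\pi\ge2^{-S}\det(I-Q_\pi)\,\frac{2^{-S}}{\kappa^*}\cdot4^{-S(A-1)}.$$
Lemma C.1(b) gives the claim. $\square$

*Proof of Proposition 3.1.* The upper bound follows from (2) and Lemmas C.1(a) and C.2 with $(q,Q)=(1,\gamma p)$.

For the lower bound, fix one action for each move $s\to t$ and denote its reward by $r_{st}$. Let $\pi$ use the move $s\to s$ in every state. If $\pi$ is optimal, then $r_{st}+\gamma Hr_{tt}\le Hr_{ss}$. On the hypercube, this gives
$$r_{tt}-r_{ss}\le(r_{tt}-r_{st})/H\le2/H\qquad\text{for all }s,t.$$
Given one self-loop reward, each of the other $S-1$ must lie in an interval of length $4/H$. Hence $\overline w_\pi\le(2/H)^{S-1}$, and (2) applies. $\square$

## D Additional Results and Proofs for Section 4

Appendix D.1 reduces both theorems to statements about convex bodies. Appendices D.2 and D.3 prove these statements for corridors and cliques.

### D.1 Reduction to Convex Bodies

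A *block* is a corridor or a clique. Its *edges* are $\{1,2\}$ and $\{2,3\}$ in the first case, and all pairs of distinct states in the second. Fix one action for each self-loop and each direction of each edge, and denote its reward by $r_{st}$. Put
$$b_{st}:=\frac{r_{st}+\gamma r_{ts}}{1-\gamma^2},\qquad x_{st}:=b_{st}-b_{ss}.$$
Here $b_{st}$ is the value at $s$ of moving back and forth between $s$ and $t$ forever, and $b_{ss}$ is the value of staying. Note that $x_{ss}=0$ and $r_{st}=b_{st}-\gamma b_{ts}$.

Let $X=\mathbb R^N$ have one coordinate $x_{st}$ for each direction of each edge. The linear map $\Phi:r\mapsto x$ is onto $X$, as one sees by taking $r_{ss}=0$ and $r_{st}=x_{st}-\gamma x_{ts}$.

A *pattern* $\sigma$ swaps the endpoints of some disjoint edges and fixes the other states of the block. A policy *follows* $\sigma$ if it plays the fixed action $s\to\sigma(s)$ at each state $s$ of the block. With $z_{st}:=x_{s\sigma(s)}-x_{st}$, define the closed convex cone
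$$D_\sigma:=\{x\in X:\ |z_{st}-z_{ts}|\le\delta(z_{st}+z_{ts})\text{ for every edge }\{s,t\}\}.\tag{5}$$

**Lemma D.1.** *If $\pi$ follows $\sigma$, then $\Phi(\mathcal R_\pi)\subseteq D_\sigma$.*

*Proof.* On the block, $V^\pi_r(s)=b_{s\sigma(s)}$, so $z_{st}=V^\pi_r(s)-b_{st}$. The inequality in (1) for the move $s\to t$ reads
$$0\le V^\pi_r(s)-\gamma V^\pi_r(t)-r_{st}=z_{st}-\gamma z_{ts}.$$
Likewise $z_{ts}\ge\gamma z_{st}$. Since $\gamma=(1-\delta)/(1+\delta)$, these two inequalities are equivalent to the one in (5). $\square$

Call a block *$\theta$-thin* if, for every convex body $K\subset X$ containing $0$, some pattern satisfies $\operatorname{vol}(K\cap D_\sigma)\le\theta\operatorname{vol}(K)$.

**Lemma D.2.** *Suppose $\mathcal M$ contains $m$ disjoint $\theta$-thin blocks of $n$ states each, and let $w$ be a log-concave prior. Then $\min_\pi w_\pi\le\theta^m$. If $\theta\le1$, then $w_\pi\le\theta^{m/(2A^n)}$ for all but a fraction $e^{-m/(8A^n)}$ of the policies.*

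*Proof.* We first show that, for one block and any integrable log-concave function $v$ on $\mathbb R^{SA}$, some pattern satisfies
$$\int_{\Phi^{-1}(D_\sigma)}v\le\theta\int v.\tag{6}$$
This is trivial if $\int v=0$, so assume $\int v=1$. By (F1), the image of $v$ under $\Phi$ is a log-concave density $\phi$. If $\phi$ is everywhere positive, apply thinness to the body $K_\phi$ of (F2). Otherwise, convolve $\phi$ with centered Gaussians whose variance tends to zero. The convolutions are positive, log-concave, and converge to $\phi$ in $L^1$. There are finitely many patterns, so one of them works along a subsequence, and (6) holds in the limit.

Now draw a deterministic policy $\pi$ uniformly at random and reveal it one block at a time. Start with $v_0:=w$. At block $i$, choose a pattern $\sigma_i$ that satisfies (6) for $v_{i-1}$. If $\pi$ follows $\sigma_i$, let $v_i$ be $v_{i-1}$ times the indicator of $\Phi_i^{-1}(D_{\sigma_i})$, where $\Phi_i$ is the map of block $i$. Otherwise let $v_i:=v_{i-1}$. Each $v_i$ is log-concave, because the cones are convex.

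Let $J$ count the blocks in which $\pi$ follows the chosen pattern. By Lemma D.1, $v_m=w$ on $\mathcal R_\pi$, and so $w_\pi\le\int v_m\le\theta^J$. The pattern $\sigma_i$ depends only on the actions in earlier blocks, so $J$ is binomial with parameters $m$ and $A^{-n}$. The event $J=m$ has positive probability, which gives the first claim. The second follows from the Chernoff bound $\Pr(J\le\mathbb EJ/2)\le e^{-\mathbb EJ/8}$. $\square$

### D.2 Proof of Theorem 4.1

**Lemma D.3.** *A corridor is $56\delta$-thin.*

*Proof.* Here $N=4$. Let $K$ be a convex body containing $0$. Write $\|f\|:=\max_K|f|$ and $\tau:=\max_{x\in K}\|x\|_\infty$. For $x\in K\cap D_\sigma$, definition (5) gives the following bounds.

| Pattern $\sigma$ | Functional | Bound on its absolute value |
|---|---|---|
| identity | $f_1=x_{12}-x_{21}$ | $2\delta\tau$ |
| identity | $f_2=x_{32}-x_{23}$ | $2\delta\tau$ |
| swap $1,2$ | $f_3=x_{21}-x_{23}+x_{32}$ | $3\delta\tau$ |
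| swap $2,3$ | $f_4=x_{23}-x_{21}+x_{12}$ | $3\delta\tau$ |

These four functionals determine $x$:
$$x_{21}=f_3-f_2,\quad x_{12}=f_1+f_3-f_2,\quad x_{23}=f_4-f_1,\quad x_{32}=f_2+f_4-f_1.$$
Therefore $\tau\le\|f_1\|+\|f_2\|+\max\{\|f_3\|,\|f_4\|\}$. So either one of $f_1,f_2$ has norm at least $2\tau/7$, or one of $f_3,f_4$ has norm at least $3\tau/7$. For that functional $f$ and its pattern, $K\cap D_\sigma\subseteq\{|f|\le7\delta\|f\|\}$. Lemma B.1 bounds the relative volume by $2\cdot4\cdot7\delta=56\delta$. $\square$

*Proof of Theorem 4.1.* The first claim follows from Lemmas D.2 and D.3. For a mixture of fewer than $e^{m/(8A^3)}$ components, a union bound gives a policy that is exceptional for none of them in Lemma D.2. Its probability is at most $(56\delta)^{m/(2A^3)}$ under each component, and hence under the mixture. $\square$

### D.3 Proof of Theorem 4.2

Fix a clique $R_0$ of size $2k+1$, so that $N=2k(2k+1)$. Set
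$$\eta:=10^{-k},\qquad\Gamma:=3N(13\cdot10^k)^N.$$
For $R\subseteq R_0$ and $x\in X$, define
$$d_{st}(x):=x_{st}-x_{ts},\qquad|x|_R:=\max_{s,t\in R}|x_{st}|,\qquad\langle x\rangle_R:=\max_{s,t\in R}|d_{st}(x)|.$$
For a pattern $\sigma$ on $R$, let $D_\sigma\subseteq X$ be defined by the constraints (5) for the edges inside $R$. If $\sigma$ extends a pattern $\sigma'$ on a smaller set, then $D_\sigma\subseteq D_{\sigma'}$. Since $|z_{st}|\le2|x|_R$, every $x\in D_\sigma$ satisfies
$$|x_{s\sigma(s)}-x_{t\sigma(t)}-d_{st}(x)|\le4\delta|x|_R\qquad\text{for all }s,t\in R.\tag{7}$$

We need the next lemma only for $j=k$ and $h=0$. The general form is what makes the induction work. The body $K$ records the constraints imposed so far, and $h$ records how they move when the undecided quantity $x_{t\sigma(t)}$ changes.

**Lemma D.4.** *Assume $\delta\le\eta$. Let $0\le j\le k$ and $L:=10^{k-j}$. Let $R\subseteq R_0$ have $2j+1$ states, and let $t\in R$. Let $K\subset X$ be a symmetric convex body, and put $\tau:=\max_{x\in K}|x|_R$. Suppose that $h\in X$ satisfies*
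$$|h|_R\le L,\qquad\langle h\rangle_R\le L\eta,\qquad\delta\tau h\in LK.\tag{8}$$
*Then some pattern $\sigma$ on $R$ satisfies*
$$\operatorname{vol}\{x\in D_\sigma:\ x-x_{t\sigma(t)}h\in K\}\le(\Gamma\delta)^j\operatorname{vol}(K).\tag{9}$$

*Proof.* We use induction on $j$. For $j=0$, the set in (9) is $K$. Let $j\ge1$. Then $\tau>0$, $L\ge1$, and $\eta\le L\eta\le1/10$. In each of the two cases below, we decide the pattern on two states and pass to a body $K'$ with $\operatorname{vol}(K')\le\Gamma\delta\operatorname{vol}(K)$.

**Case 1: $\max_{x\in K}\langle x\rangle_R\ge\eta\tau$.** We let two states stay in place.

Choose $u,s\in R$ with $\max_K|d_{us}|\ge\eta\tau$. Since $d_{us}=d_{ts}+(d_{us}-d_{ts})$, one of the two summands, call it $f$, has $\max_K|f|\ge\eta\tau/2$. Put $t':=s$ if we chose the first summand, and $t':=u$ if we chose the second. In both cases $t'\ne t$, because $f\ne0$.

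Let $K':=K\cap\{|f|\le8\delta\tau\}$. This is a symmetric convex body, and Lemma B.1 gives
$$\operatorname{vol}(K')\le\frac{32N\delta}{\eta}\operatorname{vol}(K)\le\Gamma\delta\operatorname{vol}(K).$$
Apply the induction hypothesis to $R\setminus\{t,t'\}$ and $K'$, with the zero direction and any distinguished state. Extend the resulting pattern $\sigma'$ to $\sigma$ by fixing $t$ and $t'$.

Since $x_{t\sigma(t)}=0$, the set in (9) is $K\cap D_\sigma$. On this set $|f|\le8\delta\tau$. For the first summand, this is (7) for the pair $(t,s)$. For the second, apply (7) to $(u,s)$ and $(t,s)$ and subtract, so that $x_{s\sigma(s)}$ cancels. Thus $K\cap D_\sigma\subseteq K'\cap D_{\sigma'}$, and (9) follows.

**Case 2: $\max_{x\in K}\langle x\rangle_R<\eta\tau$.** We swap the two states of a widest coordinate.

By the symmetry of $K$, there are distinct $u,s\in R$ and a vector $e\in X$ with $\tau e\in K$ and $e_{us}=1$. Then $|e|_R\le1$ and $\langle e\rangle_R\le\eta$. Put $R':=R\setminus\{u,s\}$, choose any $t'\in R'$, and define
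$$f(x):=x_{us}-d_{ut'}(x),\qquad g(x):=d_{tt'}(x),\qquad Tx:=x-g(x)h.$$
The state $t$ may coincide with $u$, $s$ or $t'$. We have
$$|f(e)-1|\le\eta,\qquad|g(e)|\le\eta,\qquad|f(h)|\le1.1L,\qquad|g(h)|\le L\eta\le0.1.$$
Hence $\det T=1-g(h)\ge0.9$, and
$$T^{-1}y=y+\frac{g(y)}{1-g(h)}h,\qquad\Delta:=(1-g(h))f(e)+g(e)f(h)\ge0.81-0.11=0.7.$$

*Step 1: the new body.* Define the symmetric convex bodies
$$K_0:=\{y:\ Ty\in K,\ |f(y)|\le\delta\tau\},\qquad K':=13L\,K_0.$$
We have $TK_0=K\cap\{|f\circ T^{-1}|\le\delta\tau\}$. At the point $\tau e\in K$, the functional $f\circ T^{-1}$ takes the value $\tau\Delta/\det T$. By Lemma B.1,
$$\operatorname{vol}(K')=\frac{(13L)^N}{\det T}\operatorname{vol}(TK_0)\le(13L)^N\frac{2N\delta}{\Delta}\operatorname{vol}(K)\le\Gamma\delta\operatorname{vol}(K).$$
For $y\in K$, we have $|T^{-1}y|_R\le\tau+\eta\tau L/0.9\le2\tau$. Therefore
$$\tau':=\max_{x\in K'}|x|_{R'}\le26L\tau.$$

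*Step 2: the new direction.* Put
$$h':=\lambda h+\mu e,\qquad\lambda:=\frac{f(e)+g(e)}{\Delta},\qquad\mu:=\frac{1-g(h)-f(h)}{\Delta}.$$
Then $|\lambda|\le2$ and $|\mu|\le4L$. Substitution gives $f(h')=1$ and $\lambda-g(h')=1$, that is,
$$f(h')=1,\qquad Th'=h+\mu e.\tag{10}$$

We check (8) for $R'$, $K'$ and $h'$, with constant $10L$. The first two conditions hold because $|h'|_{R'}\le6L$ and $\langle h'\rangle_{R'}\le6L\eta$. For the third, (8) and (10) give
$$T(\delta\tau h')=\delta\tau h+\mu\delta\,\tau e\in5LK,\qquad f(\delta\tau h')=\delta\tau.$$
So $\delta\tau h'\in5LK_0$. As $\tau'\le26L\tau$, we obtain $\delta\tau'h'\in130L^2K_0=10LK'$.

The induction hypothesis, applied to $R',t',K',h'$, now yields a pattern $\sigma'$ with
$$\operatorname{vol}\{x\in D_{\sigma'}:\ x-x_{t'\sigma'(t')}h'\in K'\}\le(\Gamma\delta)^j\operatorname{vol}(K).\tag{11}$$
Extend $\sigma'$ to $\sigma$ by swapping $u$ and $s$. It remains to show that the set in (9) is contained in the set in (11).

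*Step 3: the undecided values are small.* Let $x$ belong to the set in (9). Write
$$z:=x_{t\sigma(t)},\qquad z':=x_{t'\sigma(t')},\qquad y:=x-zh\in K,\qquad M:=\tau+L|z|.$$
By (8) and the assumption of Case 2, $|x|_R\le M$ and $\langle x\rangle_R\le\eta M$. Since $|R|$ is odd, $\sigma$ has a fixed point $t^*$. For each $v\in R$, inequality (7) for the pair $(v,t^*)$ gives
$$|x_{v\sigma(v)}|\le(\eta+4\delta)M\le5\eta M\le\frac{M}{2L}.$$
Taking $v=t$ yields $M\le\tau+M/2$, so $M\le2\tau$. Consequently,
$$|x|_R\le2\tau,\qquad|z'|\le\tau/L.$$

*Step 4: the inclusion.* Inequality (7) for the pairs $(u,t')$ and $(t,t')$ now gives
$$|f(x)-z'|\le8\delta\tau,\qquad|z-z'-g(x)|\le8\delta\tau.$$
Let $y':=x-z'h'$. By (10), $|f(y')|=|f(x)-z'|\le13L\delta\tau$. Moreover,
$$Ty'\overset{\text{(i)}}{=}y+(z-z'-g(x))\,h-z'\mu\,e\ \overset{\text{(ii)}}{\in}\ K+8LK+4K\subseteq13LK.$$
Here (i) uses (10) and $x=y+zh$. Step (ii) uses $\delta\tau h\in LK$, $\tau e\in K$, $|z'\mu|\le4\tau$, and the symmetry of $K$.

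Hence $y'\in K'$. Since $D_\sigma\subseteq D_{\sigma'}$, the point $x$ lies in the set in (11). This proves (9). $\square$

*Proof of Theorem 4.2.* Set $C_k:=4^N\Gamma$. We claim that a clique of size $2k+1$ is $(C_k\delta)^k$-thin. If $\delta>\eta$, then $C_k\delta>1$ and there is nothing to prove. Otherwise, let $K$ be a convex body containing $0$. The body $K-K$ is symmetric and contains $K$. Lemma D.4 with $j=k$ and $h=0$, followed by (F3), gives a pattern with
$$\operatorname{vol}(K\cap D_\sigma)\le(\Gamma\delta)^k\operatorname{vol}(K-K)\le(C_k\delta)^k\operatorname{vol}(K).$$
The theorem follows from Lemma D.2 and $\delta\le1/H$. $\square$

## E Proofs for Section 5

In this appendix, $(q,Q)$ is the pair in (3), so every $Q_\pi$ has zero diagonal.

### E.1 Proof of Theorem 5.1

The matrix $Q_\pi^{-s^*}$ in Lemma C.2 has $S-1$ rows, zero diagonal, and row sums at most $\gamma$. By Lemma C.1(a), every policy satisfies
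$$w_\pi\ge4^{-SA}(1-\gamma^2)^{\lfloor(S-1)/2\rfloor}.$$
The claim follows from (2). $\square$

### E.2 Proof of Theorem 5.2

The function $\sum_sV^*_r(s)=\max_\pi\sum_sV^\pi_r(s)$ is a maximum of finitely many linear functions of $r$, and $V_r^{\pi_0}$ is linear in $r$. So $\mathscr P$ is a convex polyhedron.

Fix a deterministic $\pi$. By (1) and (4), the cone $\mathcal R_\pi$ is parametrized bijectively by
$$\frac{r(s,a)}{q(s,a)}=V(s)-(QV)(s,a)-G(s,a),\tag{12}$$
where $V=V^*_r\in\mathbb R^S$, $G(s,\pi(s))=0$, and the other $n:=S(A-1)$ entries of $G$ are non-negative. Listing the pairs $(s,\pi(s))$ first makes the map $(V,G)\mapsto r$ block triangular. Its Jacobian has absolute value $\det(I-Q_\pi)\prod_{s,a}q(s,a)$.

Let $U:=V^{\pi_0}_r$ and $\overline G(s):=\frac1A\sum_aG(s,a)$. Since $\pi_0\propto1/q$, the Bellman equation for $\pi_0$ and (4) give
$$\big((I-\overline Q)U\big)(s)=\frac1A\sum_a\frac{r(s,a)}{q(s,a)}.$$
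Averaging (12) over actions therefore yields
$$U=V-(I-\overline Q)^{-1}\overline G,\qquad\sum_s\big(V(s)-U(s)\big)=\frac1A\sum_{s,a}\nu(s)G(s,a).$$
Here $(I-\overline Q)^{-1}=\sum_{i\ge0}\overline Q^{\,i}$, so $\nu\ge1$.

The change of variables $(V,G)\mapsto(U,G)$ has determinant one. In the coordinates $(U,G)$, the set $\mathscr P\cap\mathcal R_\pi$ is the product
$$[-1,1]^S\times\Big\{G\ge0:\ \sum_s\sum_{a\ne\pi(s)}\nu(s)G(s,a)\le A\Big\}.$$
This product is bounded for each $\pi$, so $\mathscr P$ is a polytope. The volume of the product is $2^S\prod_s(A/\nu(s))^{A-1}/n!$, which does not depend on $\pi$. Hence $w_\pi\propto\det(I-Q_\pi)$.

Item 1 now follows from Lemma C.1(a). Under the hypothesis of item 2, every $Q_\pi$ is nilpotent, so all the determinants equal one.

For item 3, the centroid of the product has $U=0$ and $G(s,a)=A/((n+1)\nu(s))$ for $a\ne\pi(s)$. By (12), the corresponding reward is a potential shaping [10] of $r':=-qG$. The only shaping of $r'$ under which $\pi_0$ has value zero is
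$$r'(s,a)+\gamma(pV^{\pi_0}_{r'})(s,a)-V^{\pi_0}_{r'}(s).$$
This is the advantage function of $\pi_0$ under $r'$, and $r'$ is a positive multiple of the reward in the statement. $\square$

### E.3 Proof of Corollary 5.3

The upper bounds follow from Theorems 5.1 and 5.2, since $1-\gamma^2\ge1/H$.

If $A\ge S\ge3$, choose an environment in which $\mathcal S$ is a clique. It contains a clique of size $2k+1$ with $k=\lfloor(S-1)/2\rfloor$. Theorem 4.2 and (2) give $B(S,A,\gamma)\ge A^{-S}(H/C_k)^k$.

For the second statement, choose $k\ge1$ with $k/(2k+1)>1/2-\epsilon/2$, and put $A:=2k+1$. Take an environment with $m:=\lfloor S/A\rfloor$ disjoint cliques of size $A$. For all sufficiently large $S$, we have $(1/2-\epsilon/2)S\le km\le S$. Theorem 4.2 and (2) then give
$$B(S,A,\gamma)\ge(AC_k)^{-S}H^{(1/2-\epsilon/2)S}.$$
This is at least $H^{(1/2-\epsilon)S}$ whenever $H\ge H_0:=(AC_k)^{2/\epsilon}$. $\square$
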